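\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\diag}{diag}

\title{Nonconvergence and Universality of\\ Sharpness-Aware Minimization on Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

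\begin{abstract}
Sharpness-Aware Minimization (SAM) is meant to choose among the minimizers of a loss. For smooth convex losses with a compact solution set, a constant radius and diminishing stepsizes $t_k$, its iterates are known to converge when the minimizer is unique \citep{klmt24}. We show that otherwise SAM need not make a choice at all. On an explicit convex piecewise quadratic function of three variables, it fails to converge from all initial points of any given ball, apart from a set of volume $O(\sum t_k^2)$. In two variables it always converges. The motion that replaces convergence can be arbitrary. Every smooth flow without rest points on a compact manifold is reproduced by deterministic SAM on the solution set of a $\mathcal C^\infty$ convex function, simultaneously for all radii in a prescribed interval. The same flow is reproduced to any accuracy on the least-squares residual of a system of linear inequalities. Finally, for convergent radii $\rho_k$, we prove that SAM converges on all smooth convex problems if and only if $\sum t_k\rho_k^2<\infty$.
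\end{abstract}

\section{Introduction}

We consider the problem
\begin{align}
\text{minimize}\quad f(x)\quad\text{over }x\in\R^n,
\end{align}
where $f$ is convex, $\nabla f$ is Lipschitz continuous, and the solution set $S$ is nonempty and compact. The class of these functions is denoted by $\F_n$. Our subject is the \emph{Sharpness-Aware Minimization} method of \citet{foret21}. From a point $x^1\in\R^n$, with stepsizes $t_k>0$ and perturbation radii $\rho_k>0$, it generates
\begin{align}\label{SAM}
x^{k+1}=x^k-t_k\nabla f\left(x^k+\rho_k\frac{\nabla f(x^k)}{\norm{\nabla f(x^k)}}\right).
\end{align}
In practice the radius is kept constant while the stepsize decays. The usual model for such stepsizes is
\begin{align}\label{RM}
\sum_{k=1}^\infty t_k=\infty,\qquad \sum_{k=1}^\infty t_k^2<\infty.
\end{align}

\subsection{The missing convergence property of SAM}

\citet{klmt24} single out five fundamental convergence properties of a smooth optimization method. Four of them concern gradients, function values and accumulation points. The fifth and strongest is that the sequence $\{x^k\}$ converges. For $f\in\F_n$, bounded radii and stepsizes satisfying \eqref{RM}, their Theorem~3.2 yields the first four properties. It yields the fifth when $S$ is a single point.

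The remaining case is the one for which SAM was designed, since the purpose of the method is to find a flat point among many minimizers. There are good reasons to expect convergence in that case too. Gradient descent converges on every $f\in\F_n$. The known oscillation of SAM on convex quadratics is a two-cycle of size $O(t\rho)$, which vanishes with the stepsize \citep{blb23}. Moreover, as the radius tends to zero, SAM moves along a manifold of minimizers like a gradient flow of the sharpness \citep{wml23}.

We therefore ask whether SAM converges on convex functions, and if not, what its long-run behavior can be.

\subsection{Our Contributions}

\subsubsection*{Failure of convergence}
Convergence fails on a regression loss with three samples and three parameters. For small stepsizes it fails from nearly every initial point. Three is the smallest possible dimension, since we prove that SAM with a constant radius converges on all of $\F_1$ and $\F_2$.

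\subsubsection*{Universality}
Our main theorem shows that convexity does not limit the complexity of the long-run behavior. Given any smooth flow without rest points on a compact manifold, we construct a $\mathcal C^\infty$ convex function whose solution set contains a copy of the manifold. This copy attracts the nearby SAM iterates, and they then follow the given flow forever. One function serves for all radii in an arbitrary interval $[\rho_-,\rho_+]\subset(0,\infty)$ and all small stepsizes satisfying \eqref{RM}. An approximate version holds for the functions $\frac12\norm{(Ax-b)_+}^2$.

\subsubsection*{The exact condition on the radii}
We determine how fast the radii must decay to restore convergence. The necessary and sufficient condition is $\sum t_k\rho_k^2<\infty$. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Setting} & \textbf{Behavior of $\{x^k\}$} & \textbf{Reference}\\\hline
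Constant radius, $n\le2$ & always converges & Theorem~\ref{thm:plane}\\\hline
Constant radius, $n=3$ & may fail to converge for most $x^1$ & Theorem~\ref{thm:example}\\\hline
Constant radius, $n=2m+3$ & any nonsingular flow of dimension $m$ & Theorem~\ref{thm:universal}\\\hline
Convergent radii, $n\ge3$ & always converges iff $\sum t_k\rho_k^2<\infty$ & Theorem~\ref{thm:criterion}\\\hline
\end{tabular}
\caption{SAM on the class $\F_n$ with stepsizes satisfying \eqref{RM}}\label{tab}
\end{table}

\subsection{Importance of Our Work}

The results decide the last of the five properties in the convex case. They also limit what a theory of the implicit bias of SAM can assert. The method is commonly described as decreasing some measure of sharpness along the solution set. No function decreases strictly along a periodic orbit. Hence at a fixed radius no description of this kind is valid for all convex losses. Neither nonconvexity, nor gradient noise, nor a large stepsize is needed for the description to fail.

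\subsection{Related Works}

\noindent\textbf{Convergence of SAM.} The closest result is Theorem~3.2 of \citet{klmt24}, recalled in Section~\ref{sec:prelim}. The same paper treats nonconvex functions under $\sum t_k\rho_k<\infty$. \citet{si23} obtain rates for strongly convex functions and gradient bounds for convex ones. They ask whether the function values converge in the convex case. That question is different from ours, and the values do converge in our examples. \citet{af22} analyze the unnormalized method, and \citet{dai23} compare it with \eqref{SAM}. More recently, \citet{adly26} study stationarity floors and vanishing perturbations, and \citet{ol26a,ol26b} obtain guarantees by adapting the stepsize or the perturbation. To our knowledge, none of these works decides whether the iterates of \eqref{SAM} converge under \eqref{RM} when the radius is constant and the convex function has several minimizers.

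\medskip
\noindent\textbf{Implicit bias of SAM.} \citet{blb23} and \citet{wml23} identify a drift that lowers the top Hessian eigenvalue. Their analyses expand a fixed smooth loss for small $\rho$, so there is no conflict with our results. \citet{svk25} show that SAM can converge to a sharp minimizer of a smooth convex loss.

\medskip
\noindent\textbf{Counterexamples and universality.} \citet{bp22} construct smooth convex functions on which several other first-order methods do not converge. Theorems showing that a restricted class of systems contains arbitrary dynamics include those of \citet{smale76} for competing species and \citet{afp21} for learning in games.

\medskip
\noindent\textbf{Tools.} The field \eqref{field} below is the sliding field of \citet{filippov88} for the discontinuous direction in \eqref{SAM}. Lemma~\ref{lem:embed} is a version of the embedding by derivatives of \citet{takens81}; see also \citet{aeyels81}. The sufficiency half of Theorem~\ref{thm:criterion} is a short quasi-Fej\'er argument \citep{combettes01}. It uses the observation of \citet{dgn14} that evaluating a gradient at a shifted point costs only the square of the shift.

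\section{Preliminaries}\label{sec:prelim}

We use the Euclidean norm and write $s_+=\max\{s,0\}$, componentwise for vectors. Lebesgue measure is denoted by $\vol$, and $T_k:=t_1+\dots+t_{k-1}$. For $x\notin S$ put $u(x):=\nabla f(x)/\norm{\nabla f(x)}$. If some $x^k$ belongs to $S$, the method \emph{stops}, and we count this as convergence. The letters $c,C$ denote positive constants that may change from line to line.

We use the following result, whose first part is an estimate from the cited proof.

\begin{proposition}[{\citealp[Theorem~3.2]{klmt24}}]\label{prop:known}
Let $f\in\F_n$ have an $L$-Lipschitz gradient, and let $\rho_k\le\bar\rho$ for all $k$.

{\bf(i)} If $x^k\notin S$ and $Lt_k<1$, then
\begin{align}\label{descent}
f(x^{k+1})\le f(x^k)-\tfrac12t_k\norm{\nabla f(x^k)}^2+\tfrac12L^3\bar\rho^2t_k^2 .
\end{align}

{\bf(ii)} If \eqref{RM} holds and SAM does not stop, then $\{x^k\}$ is bounded and all its accumulation points lie in $S$.
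\end{proposition}

\begin{remark}\label{rmk:basic}
Two elementary facts will be used repeatedly.

(a) Convexity gives $\ip{u(x),x-x'}\ge0$ for all $x\notin S$ and $x'\in S$. Hence every limit of $u(x)$ as $x\to\bar x\in S$ is an outer unit normal to $S$ at $\bar x$.

(b) Let $\lambda,a>0$, and let $\{x^k\}$ be generated for $f$ with parameters $\lambda t_k$ and $\rho_k$. Then $\{ax^k\}$ is generated for $\lambda a^2f(\cdot/a)$ with parameters $t_k$ and $a\rho_k$. So in counterexamples it costs nothing to require small stepsizes or to normalize the radius.
\end{remark}

\section{SAM with a constant radius}

\subsection{Failure of convergence}

Write $x=(v_1,v_2,y)\in\R^3$ and consider
\begin{align}\label{example}
f(x)=\tfrac12y^2+\tfrac12\big(|v_1+9y|-8\big)_+^2+\tfrac12\big(|v_1+v_2+5y|-1\big)_+^2 .
\end{align}
This is the squared loss of a linear model on three samples, with tolerances $0$, $8$ and $1$. It belongs to $\F_3$, and its solution set is the parallelogram $\{y=0,\ |v_1|\le8,\ |v_1+v_2|\le1\}$.

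\begin{theorem}\label{thm:example}
Apply SAM to \eqref{example} with $\rho_k\equiv1$ and stepsizes satisfying \eqref{RM}.

{\bf(i)} For every ball $\mathbb B\subset\R^3$ there is a constant $C_{\mathbb B}$, independent of the stepsizes, such that
\[
\vol\big\{x^1\in\mathbb B:\ \{x^k\}\text{ converges}\big\}\le C_{\mathbb B}\sum_{k=1}^\infty t_k^2 .
\]

{\bf(ii)} There is a nonempty open set $U$ such that, whenever $\sum t_k^2$ is small enough, the accumulation points of $\{x^k\}$ form a nondegenerate ellipse for almost every $x^1\in U$.
\end{theorem}

The proof is in Appendix~\ref{app:example}. The function \eqref{example} is semialgebraic, and it grows quadratically away from $S$ by the error bound of \citet{hoffman52}. Thus even the Kurdyka--\L ojasiewicz property with exponent $1/2$ cannot replace uniqueness of the minimizer.

\subsection{Motion along the solution set}

The mechanism behind Theorem~\ref{thm:example} is general. Write $x=(v,y)\in\R^{n-1}\times\R$ and $x^k=(v^k,y_k)$, and let $e=(0,1)$ be the last coordinate vector. Suppose that
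\begin{align}\label{codim}
S=S_0\times\{0\},\qquad \Omega:=\operatorname{int}S_0\ne\emptyset .
\end{align}
For $\rho>0$ and $v\in\Omega$ define $g_\pm(v)\in\R^{n-1}$ and $s_\pm(v)\in\R$ by
\[
\nabla f(v,\pm\rho)=\big(g_\pm(v),\,\pm s_\pm(v)\big).
\]
Convexity gives $\rho s_\pm(v)\ge f(v,\pm\rho)-\min f>0$. Put
\begin{align}\label{field}
X_\rho:=-\frac{s_-g_++s_+g_-}{s_++s_-},\qquad B_\rho:=\frac{g_+-g_-}{s_++s_-}.
\end{align}
We call $X_\rho$ the \emph{sliding field}. Near $S$ the iterates jump across the hyperplane $y=0$. They use the two gradients $\nabla f(v,\pm\rho)$ in the proportions that cancel the vertical motion, and $X_\rho$ is what remains. The next theorem makes this precise without any information on the order of the jumps.

\begin{theorem}\label{thm:slide}
Let $f\in\F_n$ satisfy \eqref{codim}, let $Q\subset\Omega$ be compact, and let $0<\rho_-\le\rho_+$. There are $c,C,\ve_0>0$ with the following property. Suppose that
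\[
\rho,\rho_k\in[\rho_-,\rho_+],\qquad v^k\in Q,\qquad 0<|y_k|\le\ve_0,\qquad t_k\le\ve_0 .
\]
Then $v^{k+1}\in\Omega$, and the points $\xi^j:=v^j-y_jB_\rho(v^j)$ for $j=k,k+1$ satisfy the estimates below.

{\bf(i)} $\norm{x^{k+1}-x^k}\le Ct_k$ and $\norm{\xi^j-v^j}\le C|y_j|$.

{\bf(ii)} $ct_k\le\sign(y_k)(y_k-y_{k+1})\le Ct_k$, and
\begin{align}\label{ybound}
|y_{k+1}|\le\max\{|y_k|-ct_k,\ Ct_k\},\qquad y_{k+1}^2\le y_k^2-ct_k|y_k|+Ct_k^2 .
\end{align}

{\bf(iii)} $\norm{\xi^{k+1}-\xi^k-t_kX_\rho(\xi^k)}\le Ct_k\big(t_k+|y_k|+|\rho_k-\rho|\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:slide}. If the hypotheses hold at all steps from $k$ to $l$, then \eqref{ybound} gives
\begin{align}\label{ysum}
\max_{k\le j\le l+1}|y_j|\le\max\Big\{|y_k|,\ C\max_{k\le j\le l}t_j\Big\},\qquad
\sum_{j=k}^lt_j|y_j|\le C\Big(y_k^2+\sum_{j=k}^lt_j^2\Big).
\end{align}
If they hold at all large steps and \eqref{RM} is satisfied, the first inequality in \eqref{ybound} also gives $y_k\to0$. For a constant radius, $\{\xi^k\}$ is then an Euler scheme for $\dot\xi=X_\rho(\xi)$ with summable errors.

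When $f$ is even in $y$, the field $X_\rho$ is the negative gradient of the convex function $f(\cdot,\rho)$, in agreement with the usual picture of SAM. In general it averages two such fields with weights that depend on $v$, and this dependence can create rotation. A segment leaves no room for rotation, which leads to the following result.

\begin{theorem}\label{thm:plane}
Let $f\in\F_n$ with $n\le2$, let the radius be constant, and let \eqref{RM} hold. Then SAM converges to a minimizer of $f$ from every initial point.
\end{theorem}

The proof is in Appendix~\ref{app:plane}.

\section{Universality of SAM on convex functions}\label{sec:universal}

In this section $M$ is a compact connected $\mathcal C^\infty$ manifold without boundary, of dimension $m\ge1$. We fix a $\mathcal C^\infty$ vector field $V$ on $M$ without zeros, denote its flow by $\varphi_\tau$, and put $N:=2m+1$.

\begin{theorem}\label{thm:universal}
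Let $0<\rho_-\le\rho_+$. There exist an embedding $\Phi:M\to\R^N$, a $\mathcal C^\infty$ function $f\in\F_{N+2}$, and $\ve,C>0$ with the following properties.

For every $\rho\in[\rho_-,\rho_+]$, the map $\Phi_\rho:=(\Phi,\rho,0)$ embeds $M$ into the solution set of $f$. Apply SAM to $f$ with $\rho_k\equiv\rho$ and with any stepsizes $t_k\le\ve$ satisfying \eqref{RM}. Then for almost every $x^1$ with $d_1:=\dist(x^1,\Phi_\rho(M))<\ve$, the method never stops and the assertions below hold.

{\bf(i)} There are points $p_k\in M$ such that $x^k-\Phi_\rho(p_k)\to0$ and
\[
\sum_{k=1}^\infty\norm{\Phi(p_{k+1})-\Phi(\varphi_{t_k}(p_k))}\le C\Big(d_1+\sum_{k=1}^\infty t_k^2\Big).
\]

{\bf(ii)} The set of accumulation points of $\{x^k\}$ is $\Phi_\rho(M')$, where $M'\subset M$ is nonempty and $\varphi_\tau(M')\subset M'$ for all $\tau\ge0$. In particular, $\{x^k\}$ does not converge.

{\bf(iii)} If $t_k=a/k$ with $0<a\le\ve$, then SAM follows an exact orbit. Namely, there is $p\in M$ such that $\norm{x^k-\Phi_\rho(\varphi_{T_k}(p))}$ tends to $0$ and never exceeds $C(d_1+a)$.
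\end{theorem}

The proof, given in Appendix~\ref{app:universal}, has three ingredients. First, the flow is written as $\dot w=-Hw+\beta(w)\one$, where $H$ is positive definite, $\one=(1,\dots,1)$, and $\beta$ is a scalar function. This field is a weighted average of the negative gradients of two convex quadratics. Second, the required weights are produced by the slopes $s_\pm$. These can be prescribed without losing convexity, by slightly displacing a sharp bend of $f$ at height $\rho$. Third, the height of the bend is made an additional coordinate, and SAM itself drives that coordinate to $\rho$.

\begin{remark}\label{rmk:universal}
(a) For an irrational linear flow on a torus, assertion (ii) says that the iterates accumulate on the whole torus. Chaotic flows, such as the geodesic flow of a hyperbolic surface, are also allowed.

(b) A field $V$ with zeros is covered by applying the theorem to $V+\partial_\theta$ on the product of $M$ with a circle and then projecting onto $M$.

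(c) For a single radius, the proof gives a function of $N+1$ variables. For the rotation of a circle one can take $N=2$. Thus SAM has an attracting limit cycle on some $\mathcal C^\infty$ function in $\F_3$.

(d) Smoothness cannot be improved to analyticity. An analytic function that is constant on a segment is constant on the whole line, so an analytic $f\in\F_n$ has a unique minimizer.
\end{remark}

The phenomenon is also present in one of the most familiar classes of convex losses.

\begin{theorem}\label{thm:hinge}
Let $\Phi$ be the embedding of Theorem~\ref{thm:universal}, and let $\rho,\eta>0$. There exist $\ve>0$ and a function
\[
f(x)=\tfrac12\norm{(Ax-b)_+}^2
\]
in $\F_{N+1}$ with the following property. For any stepsizes $t_k\le\ve$ and almost every $x^1$ within distance $\ve$ of $\Phi(M)\times\{0\}$, SAM with radius $\rho$ never stops, and there are $p_k\in M$ such that
\[
\norm{x^k-(\Phi(p_k),0)}\le\eta,\qquad \norm{\Phi(p_{k+1})-\Phi(\varphi_{t_k}(p_k))}\le\eta t_k\qquad\text{for all }k.
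\]
If $\eta$ is small enough and $\sum t_k=\infty$, then $\{x^k\}$ does not converge.
\end{theorem}

The proof is in Appendix~\ref{app:hinge}.

\section{SAM with variable radii}

Letting the radii tend to zero does not by itself restore convergence.

\begin{proposition}\label{prop:vanishing}
Suppose that \eqref{RM} holds, $\rho_k\to0$ and $\sum t_k\rho_k^2=\infty$. Then there are $f\in\F_2$ and an initial point for which SAM does not converge.
\end{proposition}

The construction is in Appendix~\ref{app:vanishing}. Together with the limit cycle of Remark~\ref{rmk:universal}(c), it leads to an exact criterion.

\begin{theorem}\label{thm:criterion}
Let $n\ge3$, let \eqref{RM} hold, and let $\{\rho_k\}\subset(0,\infty)$ have a finite limit. The following are equivalent.

{\bf(a)} $\sum_{k=1}^\infty t_k\rho_k^2<\infty$.

{\bf(b)} For every $f\in\F_n$ and every initial point, SAM converges to a minimizer of $f$.

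\noindent The implication {\rm(a)$\Rightarrow$(b)} remains valid in every dimension, for unbounded solution sets, and with arbitrary unit vectors in place of $u(x^k)$ in \eqref{SAM}.
\end{theorem}

The proof is in Appendix~\ref{app:criterion}.

\begin{remark}
For $t_k=k^{-\gamma}$ and $\rho_k=k^{-p}$ with $\gamma\in(1/2,1]$ and $p\ge0$, the criterion reads $\gamma+2p>1$. In particular, the almost constant radii $\rho_k=Ck^{-0.001}$ with $t_k=1/k$, proposed by \citet{klmt24}, lie on the convergent side. Constant radii do not, although the two choices are close over any moderate number of steps.
\end{remark}

\section{Discussion}

\subsection{Conclusion}
With a constant radius and diminishing stepsizes, SAM minimizes every function in $\F_n$, but for $n\ge3$ it need not settle at a minimizer. Its motion along the solution set can reproduce any nonsingular flow on a compact manifold. Among convergent sequences of radii, convergence on the whole class is recovered exactly when $\sum t_k\rho_k^2<\infty$.

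\subsection{Limitations}
We treat the deterministic method without momentum. Theorems~\ref{thm:universal} and~\ref{thm:hinge} concern initial points near the embedded manifold, and their functions depend on the admissible radii. The necessity part of Theorem~\ref{thm:criterion} is not proved for radii without a limit. Finally, the results describe what convexity permits, and they do not say how often such motion occurs in the training of neural networks.

\appendix

\section{Counterexamples to the Convergence of Iterates}

The proofs in this appendix use Theorem~\ref{thm:slide} and Lemma~\ref{lem:stop}, which are proved independently below.

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}

Put $a_1=(1,0)$, $a_2=(1,1)$, $(\alpha_1,\alpha_2)=(9,5)$, $(b_1,b_2)=(8,1)$ and $\soft_b(s)=\sign(s)(|s|-b)_+$. Then
\begin{align}\label{gradex}
\nabla f(v,y)=ye+\sum_{i=1}^2r_i(v,y)\,(a_i,\alpha_i),\qquad r_i(v,y)=\soft_{b_i}\big(\ip{a_i,v}+\alpha_iy\big).
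\end{align}
Let $\ve^2:=\sum t_k^2$, so that $t_k\le\ve$. We may assume that $\ve$ is below any threshold depending on $\mathbb B$, since otherwise (i) holds with a large $C_{\mathbb B}$.

\medskip\noindent\emph{Step 1. For almost every $x^1$ the method does not stop.}
Since $\nabla f$ is piecewise affine, the $k$th step agrees at each point outside $S$ with one of finitely many maps
\[
G(x)=x-t_k\left[P_2\left(x+\frac{P_1x+q_1}{\norm{P_1x+q_1}}\right)+q_2\right],\qquad P_1\ne0,\quad\norm{P_2}\le L.
\]
Such a map is analytic on the open set $\{P_1x+q_1\ne0\}$. On each component of this set $\norm{P_1x+q_1}$ is unbounded, and as it tends to infinity $DG$ tends to the invertible matrix $I-t_kP_2$. So the analytic function $\det DG$ vanishes only on a null set. Elsewhere $G$ is a local diffeomorphism, and hence preimages of null sets under $G$ are null. The claim follows because $S$ is null.

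\medskip\noindent\emph{Step 2. If the method converges without stopping, its limit is the origin.}
By Proposition~\ref{prop:known}, the limit is a point $\bar x=(\bar v,0)\in S$. Let $\varpi$ be a weak limit point of the probability measures $T_{l+1}^{-1}\sum_{k\le l}t_k\delta_{u(x^k)}$. By Remark~\ref{rmk:basic}(a), it is carried by the outer unit normals $u=(u_v,u_y)$ to $S$ at $\bar x$. Summing \eqref{SAM} and dividing by $T_{l+1}$ gives $\int\nabla f(\bar x+u)\,d\varpi=0$. The three vectors in \eqref{gradex} are linearly independent, so
\begin{align}\label{means}
\int u_y\,d\varpi=0,\qquad \int r_i(\bar x+u)\,d\varpi=0\quad(i=1,2).
\end{align}

Call $i$ active if $\sigma_i\ip{a_i,\bar v}=b_i$ for a sign $\sigma_i$. Since $\soft_b(s)\ge s-b$, an active index satisfies
\[
\sigma_ir_i(\bar x+u)\ge\sigma_i(\ip{a_i,u_v}+\alpha_iu_y).
\]
By \eqref{means}, the mean $\bar u:=\int u_v\,d\varpi$ has $\ip{\sigma_ia_i,\bar u}\le0$. On the other hand, $u_v$ and hence $\bar u$ lie in the cone generated by the active vectors $\sigma_ia_i$. Thus $\bar u=0$. The cone is pointed, so $u_v=0$ almost everywhere.

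It follows that $\varpi=\frac12(\delta_e+\delta_{-e})$. Now \eqref{means} says that the function $s\mapsto\soft_{b_i}(s+\alpha_i)+\soft_{b_i}(s-\alpha_i)$ vanishes at $s=\ip{a_i,\bar v}$. This function is odd, and it is strictly increasing because $\alpha_i>b_i$. Hence $\bar v=0$.

\medskip\noindent\emph{Step 3. Rotation around the origin.}
For $|v_1|<1$ and $|v_1+v_2|<1$, formula \eqref{gradex} gives
\[
g_\pm(v)=(2v_1+v_2\pm5,\ v_1+v_2\pm4),\qquad s_\pm(v)=30\pm(14v_1+5v_2).
\]
Therefore
\[
X_1(v)=Jv,\qquad J=\begin{pmatrix}1/3&-1/6\\13/15&-1/3\end{pmatrix}.
\]
The matrix $J$ has trace $0$ and determinant $1/30$. Its flow $\exp(\tau J)$ is periodic and preserves the norm
\[
|v|_*:=\big(6v_1^2+5(v_2-2v_1)^2\big)^{1/2}.
\]
On $Q:=\{|v|_*\le1/2\}$ we have $|v_1|<0.3$ and $|v_1+v_2|<0.7$.

Apply Theorem~\ref{thm:slide} with this $Q$, and put $Z:=Q\times[-\bar y,\bar y]$ for a small $\bar y\le\ve_0$. If $\bar y$ is small enough, then $f=y^2/2$ near $Z$, and $X_1(\xi^j)=J\xi^j$ whenever $x^j\in Z$. Let $\zeta^j:=\exp(-T_jJ)\xi^j$. If $x^j\in Z\setminus S$ for $k\le j\le l$, then Theorem~\ref{thm:slide}(iii) and \eqref{ysum} yield
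\begin{align}\label{rot}
\sum_{j=k}^l|\zeta^{j+1}-\zeta^j|_*\le C(y_k^2+\ve^2),
\end{align}
where $C$ does not depend on $\bar y$.

To prove (ii), let $U:=\{1/8<|v|_*<1/4,\ |y|<y'\}$ with $y'\le\bar y$, and take $x^1\in U$ for which the method does not stop. For small $y'$ and $\ve$, induction using \eqref{ysum} and \eqref{rot} shows that all iterates lie in $Z$ and that
\[
\big||v^k|_*-|v^1|_*\big|\le C(y'+\ve)\le1/16 .
\]
Then $y_k\to0$, and $\zeta^k$ converges to some $\zeta\ne0$. Consequently $x^k-(\exp(T_kJ)\zeta,0)\to0$. Since $T_k\to\infty$ and $t_k\to0$, the accumulation points form the ellipse $\{|v|_*=|\zeta|_*\}\times\{0\}$.

\medskip\noindent\emph{Step 4. A convergent sequence passes through a thin tube.}
Suppose that $x^1\in\mathbb B$ and that $x^k\to0$ without stopping. By \eqref{descent}, all iterates lie in the compact set $\{f\le\sup_{\mathbb B}f+1\}$, so all steps have length $O(\ve)$. Let $k_0$ be the least index such that $x^k\in Z$ for all $k\ge k_0$. Since $\zeta^k\to0$, estimate \eqref{rot} gives
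\begin{align}\label{cone}
|v^k|_*\le C(|y_k|+\ve^2)\qquad\text{for all }k\ge k_0 .
\end{align}
Fix $\bar y$ so small that $C\bar y\le1/8$. If $k_0>1$ and $\ve$ is small, then \eqref{cone} shows that $v^{k_0-1}\in Q$. Hence $|y_{k_0-1}|>\bar y$, and so $|y_{k_0}|\ge3\bar y/4$.

Let $k_1\ge k_0$ be the first index with $|y_{k_1}|\le C\ve$, where $C$ is the constant of Theorem~\ref{thm:slide}(ii). By \eqref{cone}, $\norm{x^{k_1}}=O(\ve)$. For $k_0\le k<k_1$ the sign $\sigma$ of $y_k$ does not change, and $T_{k_1}-T_{k_0}\le\bar y/c$. On this stretch SAM is the Euler scheme for the Lipschitz equation
\[
\dot x=-\nabla f(x+\sigma e).
\]
The standard error bound for that scheme shows that $x^{k_0},\dots,x^{k_1}$ lie within distance $O(\ve)$ of the backward orbit of the origin over the time $\bar y/c$. Let $W$ be the union of these two neighborhoods, for $\sigma=\pm1$. Then $\vol W\le C\ve^2$.

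If $k_0=1$, then $x^1\in W$. If $k_0>1$, then, because $|y_k|$ decreases by at most $Ct_k$ per step, we have
\begin{align}\label{time}
\sum_{k:\,x^1\in E_k}t_k\ge c .
\end{align}
Here $E_k$ denotes the set of initial points in $\mathbb B$ for which $x^k\in W$ and $|y_k|\ge\bar y/2$.

\medskip\noindent\emph{Step 5. The volume bound.}
If $x^1\in E_k$, then $f(x^k)\ge\bar y^2/8$. By \eqref{descent}, the points $x^1,\dots,x^k$ all lie in the compact set $\{\bar y^2/16\le f\le\sup_{\mathbb B}f+1\}$, on which $\norm{\nabla f}$ is bounded away from zero. This has two consequences. First, \eqref{descent} shows that $T_k\le\bar T$ for a constant $\bar T$. Second, the map $x\mapsto\nabla f(x+u(x))$ is $\Lambda$-Lipschitz on this set for some $\Lambda$. Two sequences starting in $E_k$ therefore satisfy
\[
\norm{x^k-\tilde x^k}\ge\prod_{j<k}(1-\Lambda t_j)\norm{x^1-\tilde x^1}\ge\exp(-2\Lambda\bar T)\norm{x^1-\tilde x^1}.
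\]
Hence $\vol E_k\le C\vol W$, while $E_k$ is empty when $T_k>\bar T$. Thus $\sum_kt_k\vol E_k\le C\ve^2$. By Markov's inequality, the initial points satisfying \eqref{time} have volume at most $C\ve^2$. Together with Steps 1, 2 and 4, this proves (i). \qed

\subsection{Proof of Proposition~\ref{prop:vanishing}}\label{app:vanishing}

\emph{The function.} Choose successive finite intervals of indices $I_1,I_2,\dots$ such that $\sum_{k\in I_j}t_k\rho_k^2\ge j$, and such that every radius used in $I_{j+1}$ is at most half of every radius used in $I_j$. Interpolating in the variable $\log r$, we obtain a smooth function $\vartheta:(0,\infty)\to[-1/4,1/4]$ with $r\vartheta'(r)$ and $r^2\vartheta''(r)$ bounded and
\[
\vartheta(\rho_k)=(-1)^j/4\qquad\text{for }k\in I_j .
\]
Let $\psi=\tanh$, and let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. For $(v,y)\in\R^2$ put
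\[
f=\tfrac12y^2+\tfrac12(|v|-1)_+^2+\kappa P,\qquad P=\tfrac12\chi(v)\psi(y)^2\big(v-\vartheta(|y|)\big)^2,
\]
with $P(v,0)=0$. Since $|\psi(y)|\le\min\{|y|,1\}$, for $y\ne0$ we have
\[
|P_v|+|P_{vv}|\le C\psi^2,\qquad|P_y|+|P_{vy}|\le C|\psi|,\qquad|P_{yy}|\le C .
\]
So $\nabla f$ is Lipschitz. Fix a small $\kappa>0$. For $|v|<1$ and $y\ne0$ we have $f_{vv}=\kappa\psi^2$, $f_{yy}\ge1/2$ and $f_{vy}^2\le C\kappa^2\psi^2$. For $|v|>1$ the Hessian is $I+O(\kappa)$. It is thus positive semidefinite almost everywhere, and $f\in\F_2$ with $S=[-1,1]\times\{0\}$. We may also assume that $1/2\le f_y/y\le2$.

\medskip\noindent\emph{The iterates.} On $W:=\{|v|\le1/2,\ 0<|y|\le\bar y\}$, with $\bar y$ small, the quotient $f_v/f_y$ is $O(|y|)$ and has bounded gradient. Hence $u$ is Lipschitz on each half of $W$, and $\norm{u-\sign(y)e}\le C|y|$ there.

By Remark~\ref{rmk:basic}(b), we may use the stepsizes $\tau_k=\lambda t_k$ with $\lambda$ small. If $x^k=(v_k,y_k)\in W$ and $\sigma=\sign y_k$, then the perturbed point $(\hat v,\hat y)=x^k+\rho_ku(x^k)$ is within $C|y_k|$ of $(v_k,\sigma\rho_k)$, and
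\[
\tfrac12(|y_k|+\rho_k)\le\sigma\hat y\le|y_k|+\rho_k .
\]
It follows that
\[
|y_{k+1}|\le\max\{|y_k|,C\tau_k\},\qquad y_{k+1}^2\le y_k^2-\tfrac12\tau_k|y_k|(|y_k|+\rho_k)+C\tau_k^2 .
\]
Since $\norm{\nabla f_v}\le C|y|$ for $|v|<1$, we also get
\[
v_{k+1}=v_k-\alpha_k\big(v_k-\vartheta(\rho_k)\big)+r_k,
\]
where $\alpha_k:=\kappa\tau_k\psi(\rho_k)^2\in(0,1)$ and $|r_k|\le C\tau_k|y_k|(|y_k|+\rho_k)$.

Take $|v_1|\le1/4$, with $|y_1|$ and $\lambda$ small. As long as the iterates stay in $W$, we have $\sum|r_k|\le C(y_1^2+\sum\tau_k^2)\le1/4$, and hence $|v_k|\le1/4+\sum_{i<k}|r_i|\le1/2$. So they can leave $W$ only by hitting $y=0$. By Lemma~\ref{lem:stop}, we can choose $x^1$ so that this never happens. At the end of the interval $I_j$, the distance from $v_k$ to $(-1)^j/4$ is at most
\[
\exp\Big(-\sum_{i\in I_j}\alpha_i\Big)+\sum_{i\in I_j}|r_i|,
\]
which tends to $0$ as $j\to\infty$. Thus both $1/4$ and $-1/4$ are accumulation points of $\{v_k\}$. \qed

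\section{Auxiliary Results}

\begin{lemma}\label{lem:stop}
Let $\nabla f$ be $L$-Lipschitz, and let $W\subset\{y\ne0\}$ be disjoint from $S$. Suppose that $u$ is $\Lambda$-Lipschitz on each of the sets $W\cap\{\pm y>0\}$ and that $t_kL(1+\rho_k\Lambda)<1$ for all $k$. Then the initial points for which $x^1,\dots,x^{k-1}\in W$ and $y_k=0$ for some $k$ form a null set.
\end{lemma}

\begin{proof}
On each half of $W$, the $k$th step is the identity plus a map with Lipschitz constant less than $1$. It is therefore injective with a Lipschitz inverse, so preimages of null sets are null. Apply this repeatedly to the hyperplane $y=0$.
\end{proof}

Let $M,V,N$ be as in Section~\ref{sec:universal}. Fix a Riemannian metric on $M$ and $\nu>0$ such that $\norm{D\varphi_\tau}\le\exp(\nu|\tau|)$ for all $\tau$. Put
\[
\mu:=2\nu+1,\qquad H:=\mu\diag(1,2,\dots,N).
\]

\begin{lemma}\label{lem:embed}
There are a $\mathcal C^\infty$ embedding $\Phi:M\to\R^N$ and a $\mathcal C^\infty$ function $\beta_0:M\to\R$ such that
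\[
D\Phi\,V=-H\Phi+\beta_0\one .
\]
For $V=\partial_\theta$ on the circle, this also holds with $N=2$.
\end{lemma}

\begin{proof}
Regard $V$ as a differential operator. We first find a function $h$ such that $\Psi_h:=(h,Vh,\dots,V^{N-1}h)$ is an embedding. On the circle with $N=2$, take $h=\cos\theta$.

In general, embed $M$ into a Euclidean space, and let $\mathcal P$ be the space of polynomials of degree at most $2N+1$ on that space. For $p\ne p'$, take an affine function $\ell$ with $\ell(p)=1$ and $\ell(p')=0$. The products of $\ell^{N+1}$ with polynomials of degree at most $N$ realize every $N$-jet at $p$ and have zero $N$-jet at $p'$. Since $V(p)\ne0$, there are coordinates near $p$ in which $V=\partial_1$. Hence the linear map $h\mapsto\Psi_h(p)-\Psi_h(p')$ from $\mathcal P$ to $\R^N$ is onto. For a unit tangent vector $d$ at $p$, the map $h\mapsto D\Psi_h(p)d$ is also onto, because its components $\partial_d\partial_1^jh(p)$ are nonzero derivatives of the distinct orders $1,\dots,N$.

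Thus the equations $\Psi_h(p)=\Psi_h(p')$ and $D\Psi_h(p)d=0$ define manifolds of triples $(h,p,p')$ and $(h,p,d)$ of dimension at most $\dim\mathcal P+2m-N<\dim\mathcal P$. Their projections to $\mathcal P$ are null. For every other $h$, the map $\Psi_h$ is an injective immersion of a compact manifold, and hence an embedding.

Now put
\[
\Phi_i:=\prod_{j\ne i}(V+\mu j)\,h\quad(1\le i\le N),\qquad\beta_0:=\prod_{j=1}^N(V+\mu j)\,h .
\]
Then $(V+\mu i)\Phi_i=\beta_0$, which is the required identity. The polynomials $\prod_{j\ne i}(s+\mu j)$ form a basis of the polynomials of degree less than $N$. So $\Phi$ is the composition of $\Psi_h$ with an invertible linear map.
\end{proof}

Let $\pi$ be the nearest-point projection onto $\Phi(M)$, which is smooth near $\Phi(M)$, and let $D(w):=\dist(w,\Phi(M))$. Choose a compactly supported $\mathcal C^\infty$ function $\beta$ on $\R^N$ that equals $\beta_0\circ\Phi^{-1}\circ\pi$ near $\Phi(M)$, and put
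\begin{align}\label{Y}
Y(w):=-Hw+\beta(w)\one .
\end{align}

\begin{lemma}\label{lem:attract}
There are $\eta_0,C_0>0$ with the following property. Let $D(w)\le\eta_0$, $0<t\le\eta_0$ and $w'=w+t(Y(w)+r)$. Then
\begin{align}\label{contract}
D(w')\le(1-\mu t)D(w)+t\norm r+C_0t^2 .
\end{align}
If moreover $\norm r\le1$ and $p:=\Phi^{-1}(\pi(w))$, then
\begin{align}\label{track}
\norm{\pi(w')-\Phi(\varphi_t(p))}\le C_0t\big(t+\norm r+D(w)\big).
\end{align}
\end{lemma}

\begin{proof}
Write $\bar w=\pi(w)$. Lemma~\ref{lem:embed} gives $\Phi(\varphi_t(p))=\bar w+tY(\bar w)+O(t^2)$. Since $\beta(w)=\beta(\bar w)$, we have
\[
w'=\big[\bar w+tY(\bar w)\big]+(I-tH)(w-\bar w)+tr .
\]
As $\norm{I-tH}\le1-\mu t$ for small $t$, this proves \eqref{contract}. For \eqref{track}, use the expansion
\[
\pi(w')=\bar w+t\,\pi'(w)(Y(w)+r)+O(t^2),
\]
where $\pi'$ is the derivative of $\pi$. The map $w\mapsto\pi'(w)Y(w)$ is Lipschitz near $\Phi(M)$. Its value at $\bar w$ is $Y(\bar w)$, because $Y(\bar w)$ is tangent to $\Phi(M)$.
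\end{proof}

From now on we fix $R$ such that the open ball $\{\norm w<R\}$ contains both the support of $\beta$ and the set $\{D\le\eta_0\}$.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:slide}}\label{app:slide}

Choose $r>0$ such that the closed $r$-neighborhood $Q'$ of $Q$ lies in $\Omega$. On $Q'$ the functions $g_\pm,s_\pm$ are bounded and Lipschitz, and $s_\pm$ are bounded away from zero, uniformly for $\rho\in[\rho_-,\rho_+]$. Hence $X_\rho$ and $B_\rho$ are uniformly bounded and Lipschitz on $Q'$. From \eqref{field} we get the identity
\begin{align}\label{identity}
g_\sigma-\sigma s_\sigma B_\rho=-X_\rho\qquad\text{for both signs }\sigma .
\end{align}

Let $v\in Q$, $y\ne0$ and $\sigma=\sign y$. The convexity inequality between $(v,y)$ and the minimizers $(v',0)$ with $\norm{v'-v}\le r$ gives
\[
y\,\partial_yf(v,y)\ge f(v,y)-\min f+r\norm{\nabla_vf(v,y)} .
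\]
Thus $\partial_yf(v,y)$ has sign $\sigma$, and $\norm{u(v,y)-\sigma e}\le2|y|/r$. With $\sigma=\sign y_k$, the direction $d^k:=\nabla f(x^k+\rho_ku(x^k))$ therefore satisfies
\begin{align}\label{direction}
d^k=\big(g_\sigma(v^k),\,\sigma s_\sigma(v^k)\big)+O\big(|y_k|+|\rho_k-\rho|\big).
\end{align}

Applying \eqref{direction} with $\rho_k$ in place of $\rho$, we see that $\norm{d^k}\le C$ and $\sigma\ip{d^k,e}\ge c$ when $\ve_0$ is small. This gives the first claim of (ii), and \eqref{ybound} follows from it after enlarging $C$. For small $\ve_0$ the points $v^{k+1}$ and $\xi^k$ lie in $Q'$, and (i) follows. Finally,
\[
\xi^{k+1}-\xi^k=(v^{k+1}-v^k)-(y_{k+1}-y_k)B_\rho(v^k)-y_{k+1}\big(B_\rho(v^{k+1})-B_\rho(v^k)\big).
\]
By \eqref{identity} and \eqref{direction}, the first two terms sum to $t_kX_\rho(v^k)+O(t_k(|y_k|+|\rho_k-\rho|))$. The last term is $O(t_k(|y_k|+t_k))$. Since $X_\rho(v^k)-X_\rho(\xi^k)=O(|y_k|)$, we obtain (iii). \qed

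\subsection{Proof of Theorem~\ref{thm:plane}}\label{app:plane}

We may assume that the method does not stop. By Proposition~\ref{prop:known}, the sequence is bounded and its set $\mathcal A$ of accumulation points lies in $S$. No iterate belongs to $S$, so $\mathcal A$ lies in the boundary of $S$. Since $x^{k+1}-x^k\to0$, the set $\mathcal A$ is connected. Suppose that it is not a single point. Then it is uncountable, so $n=2$, and there are two cases.

\medskip\noindent\emph{Case 1: $S$ has interior points.} A planar convex body has at most countably many corners. Hence $S$ has a unique outer unit normal $\bar u$ at some $\bar x\in\mathcal A$. By Remark~\ref{rmk:basic}(a),
\[
\nabla f(x+\rho u(x))\to\bar d:=\nabla f(\bar x+\rho\bar u)\qquad\text{as }x\to\bar x,\ x\notin S .
\]
Convexity gives $\rho\ip{\bar d,\bar u}\ge f(\bar x+\rho\bar u)-\min f>0$. So $-\bar d$ is interior to the tangent cone of $S$ at $\bar x$. Consequently, there is $\theta>0$ such that the closed ball with center $\bar x-\tau\bar d$ and radius $\theta\tau$ lies in $S$ for all small $\tau>0$.

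Fix $\tau$ so small that this holds up to $2\tau$, and that the SAM direction is within $\theta/2$ of $\bar d$ at all points outside $S$ within distance $2\tau(\norm{\bar d}+\theta)$ of $\bar x$. Take a large $k$ with $\norm{x^k-\bar x}\le\theta\tau/2$, and take $l$ with $\tau':=T_l-T_k\in[\tau,2\tau]$. By induction, $x^k,\dots,x^l$ stay in that neighborhood, and $\norm{x^l-(\bar x-\tau'\bar d)}\le\theta\tau'$. Thus $x^l\in S$, a contradiction.

\medskip\noindent\emph{Case 2: $S$ is a segment.} Choose orthonormal coordinates in which \eqref{codim} holds. Then $y_k\to0$, and $\mathcal A=\mathcal A_0\times\{0\}$ for a nondegenerate interval $\mathcal A_0$. The scalar function $X_\rho$ is continuous, so it does not change sign on some open subinterval $I$ of $\mathcal A_0$. After a reflection we may assume that $X_\rho\le0$ on $I$.

Fix a compact interval $Q\subset I$ of length $2a>0$. The sequence $\{v^k\}$ crosses $Q$ from left to right infinitely often. So there are arbitrarily large $k<l$ with $v^k,\dots,v^l\in Q$ and $v^l-v^k\ge a$. For large $k$ we also have $\xi^k,\dots,\xi^l\in I$. Theorem~\ref{thm:slide} and \eqref{ysum} then give
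\[
a\le v^l-v^k\le C\Big(|y_k|+|y_l|+\sum_{j\ge k}t_j^2\Big).
\]
The right side tends to $0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Take $\Phi$ from Lemma~\ref{lem:embed} and $Y$ from \eqref{Y}. We use coordinates $x=(w,z,y)\in\R^N\times\R\times\R$, so that $v=(w,z)$.

\medskip\noindent\emph{Step 1. The function.}
For $a>0$ let $h_a$ be an even $\mathcal C^\infty$ function with $h_a(0)=0$ and $0\le h_a''\le1$, such that $h_a''=1$ on $[-a,a]$ and $h_a''=0$ outside $[-2a,2a]$. Then $h_a(r)=r^2/2$ for $|r|\le a$, and $|h_a'|\le2a$. Let $\theta$ be a $\mathcal C^\infty$ function that vanishes on $(-\infty,0]$ and whose second derivative is positive on $(0,1)$ and zero elsewhere. Put
\[
f_0:=h_1(y)+\theta(\norm w-R)+\theta(z-2\rho_+)+\theta(-z),\qquad q(w):=\mu\sum_{i=1}^Ni\,h_R(w_i).
\]
The function $f_0$ is convex and nonnegative. It vanishes exactly on $S_0\times\{0\}$, where
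\[
S_0:=\{\norm w\le R\}\times[0,2\rho_+].
\]
The function $q$ is convex and equals $\frac12\ip{Hw,w}$ for $\norm w\le R$.

Let $\kappa:=\rho_-/(16\rho_+)$ and $h:=h_\kappa$. Choose $\Gamma>0$ with $|\beta|\le\kappa\Gamma/4$, and define $\sigma_\pm(w)$ by
\begin{align}\label{sigma}
1+\sigma_\pm=\frac1{1\pm\beta/\Gamma}.
\end{align}
Then $|\sigma_\pm|\le\kappa/2$, and $\sigma_\pm$ vanish outside the support of $\beta$. For $K,\delta>0$ set
\begin{align*}
b_\pm&:=\pm y-\frac{\rho_-}2+\delta\,h\Big(\frac{\pm y-z}\delta+\sigma_\pm(w)\Big)-\delta\,h(\sigma_\pm(w)),\\
F_\pm&:=q(w)\mp\Gamma\ip{\one,w}+Kb_\pm .
\end{align*}

The last two terms of $b_\pm$ sum to at most $2\kappa|{\pm y}-z|$ in absolute value, and $b_\pm$ is increasing in $\pm y$. Hence, for $(w,z)\in S_0$ and every $\delta$,
\[
b_\pm\le-\rho_-/4\quad\text{if }\pm y\le0,\qquad b_\pm\ge\rho_-/4\quad\text{if }\pm y\in[\rho_-,\rho_+].
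\]
We can therefore fix $K$, independently of $\delta$, so large that for $(w,z)\in S_0$
\begin{align}\label{gaps}
\begin{aligned}
f_0&\ge\max\{F_+,F_-\}+3&&\text{if }y=0,\\
F_\pm&\ge\max\{f_0,F_\mp\}+3&&\text{if }\pm y\in[\rho_-,\rho_+].
\end{aligned}
\end{align}

With $r:=(\pm y-z)/\delta+\sigma_\pm(w)$ we have
\[
\nabla^2F_\pm=\nabla^2q+K\delta\,h''(r)\nabla r\nabla r^{\top}+K\delta\big[h'(r)\nabla^2\sigma_\pm-\nabla^2(h\circ\sigma_\pm)\big].
\]
The bracket acts only on the $w$ variables and is bounded independently of $\delta$. It vanishes unless $\norm w<R$, in which case $\nabla^2q=H\succeq I$ on those variables. Hence $F_\pm$ are convex for small $\delta$. Fix such a $\delta$ with $\delta\le\rho_-$ and $K/\delta\ge\mu+1$.

Let $\mathfrak m$ be the convolution of the function $\max\{a_1,a_2,a_3\}$ with an even $\mathcal C^\infty$ probability density supported in $[-1,1]^3$. This standard regularized maximum is smooth, convex and nondecreasing in each variable, with bounded first and second derivatives. It is at least the maximum, and it equals $a_i$ when $a_i$ exceeds the other two arguments by at least $2$. Define
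\[
f:=\mathfrak m(f_0,F_+,F_-).
\]
Then $f$ is $\mathcal C^\infty$ and convex. Its Hessian is bounded, because $f_0$ and $F_\pm$ have bounded gradients and Hessians. We have $f\ge f_0$ everywhere, and $f=f_0$ near $S_0\times\{0\}$ by \eqref{gaps}. So $f\in\F_{N+2}$, and its solution set is $S_0\times\{0\}$.

\medskip\noindent\emph{Step 2. The sliding field.}
Let $\rho\in[\rho_-,\rho_+]$, $\norm w<R$ and $|z-\rho|\le\kappa\delta/2$. By \eqref{gaps}, $f=F_\pm$ near $(w,z,\pm\rho)$. At this point the arguments of $h$ lie in $[-\kappa,\kappa]$, so
\[
s_\pm=K\Big(1+\sigma_\pm(w)-\frac{z-\rho}\delta\Big),\qquad
g_\pm=\Big(Hw\mp\Gamma\one-K(z-\rho)\nabla\sigma_\pm(w),\ K-s_\pm\Big).
\]
The $w$ and $z$ components of $X_\rho$ are therefore
\[
X^w=-Hw+\Gamma\,\frac{s_--s_+}{s_++s_-}\,\one+O(|z-\rho|),\qquad X^z=\frac{2s_+s_-}{s_++s_-}-K .
\]
At $z=\rho$, formula \eqref{sigma} gives $K/s_\pm=1\pm\beta/\Gamma$. Thus $X^w=Y(w)$ and $X^z=0$ there. Moreover,
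\[
\partial_zX^z=-\frac K\delta\cdot\frac{2(s_+^2+s_-^2)}{(s_++s_-)^2}\in\Big[-\frac{2K}\delta,\,-\frac K\delta\Big].
\]
Hence, for a constant $C_1\ge1$ and a function $\lambda$ with values in $[\mu+1,\,2K/\delta]$,
\begin{align}\label{Xfinal}
\norm{X^w-Y(w)}\le C_1|z-\rho|,\qquad X^z=-\lambda(w,z)\,(z-\rho).
\end{align}

The same computation shows that the restriction $(w,y)\mapsto f(w,\rho,y)$ is a $\mathcal C^\infty$ function in $\F_{N+1}$ whose sliding field at radius $\rho$ is exactly $Y$ on $\{\norm w<R\}$. Steps 3 and 4 apply to it with the variable $z$ omitted. This is the version described in Remark~\ref{rmk:universal}(c).

\medskip\noindent\emph{Step 3. The iterates approach $\Phi_\rho(M)$.}
Apply Theorem~\ref{thm:slide} with $Q:=\{D\le\eta_0\}\times[\rho_-/2,\,3\rho_+/2]$. Write the corrected points as $\xi^k=(w^k,z_k)$, and put
\[
E_k:=D(w^k)+C_1|z_k-\rho|,\qquad\bar t:=\sup_kt_k .
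\]
Suppose that $v^k\in Q$, that $y_k\ne0$, and that $E_k$, $|y_k|$ and $t_k$ are below a small fixed threshold. By Theorem~\ref{thm:slide}(iii) and \eqref{Xfinal},
\begin{align*}
&w^{k+1}=w^k+t_k\big(Y(w^k)+r^k\big),\qquad\norm{r^k}\le C_1|z_k-\rho|+C(t_k+|y_k|),\\
&|z_{k+1}-\rho|\le\big(1-(\mu+1)t_k\big)|z_k-\rho|+Ct_k(t_k+|y_k|).
\end{align*}
Combining these with \eqref{contract} gives
\begin{align}\label{Erec}
E_{k+1}\le(1-\mu t_k)E_k+Ct_k(t_k+|y_k|).
\end{align}

We have $E_1+|y_1|\le Cd_1$. By \eqref{ysum} and \eqref{Erec}, the bound
\begin{align}\label{stay}
E_k+|y_k|\le C(d_1+\bar t)
\end{align}
holds at every index before which the above conditions were satisfied. For small $\ve$, this bound and Theorem~\ref{thm:slide}(i) imply all those conditions at the index $k$, except possibly $y_k\ne0$. Near $Q\times\{0\}$ we have $f=y^2/2$ and $u=\pm e$. So Lemma~\ref{lem:stop} excludes $y_k=0$ for almost every $x^1$.

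For such $x^1$ the method never stops, and the estimates hold for all $k$. Then $y_k\to0$. Since $\sum t_k=\infty$, inequality \eqref{Erec} gives $E_k\to0$. Put $p_k:=\Phi^{-1}(\pi(w^k))$. We obtain
\begin{align}\label{close}
\norm{x^k-\Phi_\rho(p_k)}\le C(E_k+|y_k|)\to0 .
\end{align}

\medskip\noindent\emph{Step 4. The iterates follow the flow.}
Write $d(p,p'):=\norm{\Phi(p)-\Phi(p')}$ and $\Delta_k:=d(p_{k+1},\varphi_{t_k}(p_k))$. By \eqref{track},
\[
\Delta_k\le Ct_k(t_k+|y_k|+E_k).
\]
Let $\gamma\in\{0,\nu\}$ and $\omega_k:=\exp(\gamma T_k)$. For small $\ve$ we have $\omega_{k+1}\le(1+2\nu t_k)\omega_k$ and $2\nu|y_k|\le c/2$, with $c$ as in \eqref{ybound}. Since $\mu=2\nu+1$, the estimates \eqref{ybound} and \eqref{Erec} give
\begin{align*}
\omega_{k+1}y_{k+1}^2&\le\omega_k\big(y_k^2-\tfrac c2t_k|y_k|+Ct_k^2\big),\\
\omega_{k+1}E_{k+1}&\le\omega_k\big(E_k-t_kE_k+Ct_k(t_k+|y_k|)\big).
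\end{align*}
Summing the first inequality and then the second yields
\begin{align}\label{defects}
\sum_k\omega_k\Delta_k\le C\Big(d_1+\sum_k\omega_kt_k^2\Big).
\end{align}
With $\gamma=0$, this and \eqref{close} prove (i).

The metric $d$ is equivalent to the Riemannian distance, so $\varphi_\tau$ is $C\exp(\nu|\tau|)$-Lipschitz for $d$. Telescoping gives, for $k<l$,
\[
d\big(p_l,\varphi_{T_l-T_k}(p_k)\big)\le C\exp\big(\nu(T_l-T_k)\big)\sum_{j\ge k}\Delta_j .
\]
Let $M'$ be the set of accumulation points of $\{p_k\}$. If $p_{k_i}\to p$ and $\tau>0$, choose $l_i$ with $T_{l_i}-T_{k_i}\to\tau$. Then $p_{l_i}\to\varphi_\tau(p)$, so $\varphi_\tau(M')\subset M'$. Since $V$ has no zeros, $M'$ is not a single point. This proves (ii).

Finally, let $t_k=a/k$, and assume that $\nu\ve\le1/2$. Then $\exp(\nu T_k)\le C\sqrt k$, so the right side of \eqref{defects} with $\gamma=\nu$ is at most $C(d_1+a^2)$. For $j\ge k$ we have
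\[
d\big(\varphi_{T_k-T_{j+1}}(p_{j+1}),\,\varphi_{T_k-T_j}(p_j)\big)\le C\exp(\nu T_j)\Delta_j .
\]
Taking $k=1$ shows that $\varphi_{-T_j}(p_j)$ converges to some $p\in M$. Summing over $j\ge k$ then gives
\[
d\big(p_k,\varphi_{T_k}(p)\big)\le C\sum_{j\ge k}\exp(\nu T_j)\Delta_j .
\]
Together with \eqref{stay} and \eqref{close}, this proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:hinge}}\label{app:hinge}

Let $S_0:=[-R,R]^N$ and $\eta'>0$. We first construct $f$ of the required form, with solution set $S_0\times\{0\}$, such that $\norm{X_\rho-Y}\le\eta'$ in the interior of $S_0$.

Linear combinations of positive parts of affine functions are dense in the continuous functions on $S_0$ \citep{leshno93}. Separating the positive and negative coefficients, we find finitely many affine functions $\ell_j^\pm$, $j\ge1$, such that the sums $n_\pm:=\sum_{j\ge1}(\ell_j^\pm)_+$ satisfy
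\[
|n_--n_+-\beta|\le\frac{\eta'}{2\sqrt N}\qquad\text{on }S_0 .
\]
Let $\Gamma>\mu NR$, $\ell_0^\pm:=\Gamma/2$ and $\alpha:=2(\Gamma+R)/\rho$. For $K,\delta>0$ and $(w,y)\in\R^N\times\R$ put
\begin{align*}
G_\pm&:=\frac12\sum_{i=1}^N\mu i\Big(\alpha(\pm y-\rho)+\frac\Gamma{\mu i}\mp w_i\Big)_+^2+\frac K{2\delta}\sum_{j\ge0}\big(\pm y-\rho+\delta\ell_j^\pm(w)\big)_+^2,\\
f&:=\frac12y^2+\frac12\sum_{i=1}^N(|w_i|-R)_+^2+G_++G_- .
\end{align*}
Since $(|s|-a)_+^2=(s-a)_+^2+(-s-a)_+^2$ for $a\ge0$, this function has the form $\frac12\norm{(Ax-b)_+}^2$. For small $\delta$, the function $G_\pm$ vanishes when $w\in S_0$ and $\pm y\le\rho/2$. So the solution set is $S_0\times\{0\}$.

For $w\in S_0$ we compute
\begin{align*}
g_\pm&=Hw\mp\Gamma\one+K\delta\sum_{j\ge1}(\ell_j^\pm)_+\nabla\ell_j^\pm,\\
s_\pm&=K\Big(\frac\Gamma2+n_\pm\Big)+\rho+\alpha\sum_{i=1}^N(\Gamma\mp\mu iw_i).
\end{align*}
Letting $\delta\to0$ and then $K\to\infty$, the sliding field converges uniformly to
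\[
-Hw+\frac{\Gamma\,(n_--n_+)}{\Gamma+n_++n_-}\,\one .
\]
As $\Gamma\to\infty$, this converges uniformly to $-Hw+(n_--n_+)\one$. Choosing $\Gamma$, $K$ and $\delta$ in this order gives $\norm{X_\rho-Y}\le\eta'$.

Assume that $\eta'\le\min\{\eta_0,1\}/4$, and apply Theorem~\ref{thm:slide} with $Q=\{D\le\eta_0\}$. Take $\ve\le\eta'$ small, depending on $f$. As long as $v^k\in Q$ and $y_k\ne0$, we have $|y_k|\le C\ve$ and
\[
\xi^{k+1}=\xi^k+t_k(Y(\xi^k)+r^k),\qquad\norm{r^k}\le2\eta' .
\]
By \eqref{contract}, $D(\xi^{k+1})\le(1-t_k)D(\xi^k)+3\eta't_k$. Induction gives $D(\xi^k)\le3\eta'$ and $\norm{x^k-(\xi^k,0)}\le\eta'$, so $v^k$ stays in $Q$. Since $f=y^2/2$ near $Q\times\{0\}$, Lemma~\ref{lem:stop} excludes $y_k=0$ for almost every $x^1$.

Put $p_k:=\Phi^{-1}(\pi(\xi^k))$. Then $\norm{x^k-(\Phi(p_k),0)}\le4\eta'$, and \eqref{track} gives
\[
\norm{\Phi(p_{k+1})-\Phi(\varphi_{t_k}(p_k))}\le6C_0\eta't_k .
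\]
The constant $C_0$ does not depend on $f$, so both estimates of the theorem follow by taking $\eta'\le\eta$ small.

Finally, suppose that $\eta$ is so small that $\norm Y>2\eta'$ on $\{D\le3\eta'\}$. If $\{x^k\}$ converged, then $\xi^k$ would converge to a point $\bar\xi$ of this set. The component of $\xi^{k+1}-\xi^k$ along $Y(\bar\xi)$ would eventually be at least $ct_k$. This contradicts $\sum t_k=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

\emph{{\rm(a)} implies {\rm(b)}.} Assume that the method does not stop. Let $\hat x^k$ be the perturbed point, so that $\norm{\hat x^k-x^k}=\rho_k$, and put $d^k:=\nabla f(\hat x^k)$. For $x^*\in S$, the standard inequality for convex functions with an $L$-Lipschitz gradient gives
\[
\ip{d^k,x^k-x^*}\ge f(\hat x^k)-\min f+\frac1{2L}\norm{d^k}^2-\rho_k\norm{d^k}.
\]
For large $k$ we have $t_k\le1/(2L)$, and hence
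\begin{align*}
\norm{x^{k+1}-x^*}^2&\le\norm{x^k-x^*}^2-2t_k\big(f(\hat x^k)-\min f\big)+t_k\Big(2\rho_k\norm{d^k}-\frac{\norm{d^k}^2}{2L}\Big)\\
&\le\norm{x^k-x^*}^2-2t_k\big(f(\hat x^k)-\min f\big)+2Lt_k\rho_k^2 .
\end{align*}
By (a), the sequence $\norm{x^k-x^*}$ converges for every $x^*\in S$, and
\[
\sum_kt_k\big(f(\hat x^k)-\min f+\rho_k^2\big)<\infty .
\]
Since $\sum t_k=\infty$, there is a subsequence along which $f(\hat x^k)\to\min f$, $\rho_k\to0$, and $x^k$ converges to some $\bar x$. Then $\bar x\in S$, and taking $x^*=\bar x$ shows that $x^k\to\bar x$. The argument uses neither the dimension,nor the boundedness of $S$, nor the direction of the perturbation.

\medskip\noindent\emph{{\rm(b)} implies {\rm(a)}.} Suppose that $\sum t_k\rho_k^2=\infty$. It suffices to give a counterexample in dimension at most three. Further variables $x'$ can then be added through a term $\frac12\norm{x'}^2$ and started at zero, where they remain. Let $\rho:=\lim\rho_k$. If $\rho=0$, use Proposition~\ref{prop:vanishing}.

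If $\rho>0$, let $M$ be the circle, with $V=\partial_\theta$ and $N=2$. Step 2 of Appendix~\ref{app:universal} provides $f\in\F_3$ whose sliding field at radius $\rho$ is $Y$. Apply Theorem~\ref{thm:slide} with $Q=\{D\le\eta_0\}$ and the interval $[\inf\rho_k,\sup\rho_k]$. By Remark~\ref{rmk:basic}(b), we may use the stepsizes $\tau_k=\lambda t_k$. As long as $D(\xi^k)\le\eta_0/2$ and $y_k$ is small and nonzero, \eqref{contract} gives
\[
D(\xi^{k+1})\le(1-\tau_k)D(\xi^k)+C\tau_k\big(\tau_k+|y_k|+|\rho_k-\rho|\big).
\]

Choose $k_0$ such that $C|\rho_k-\rho|\le\eta_0/4$ for $k\ge k_0$. Take $\lambda$ small and $x^1$ close to $\Phi(M)\times\{0\}$, outside the null set of Lemma~\ref{lem:stop}. Then $D(\xi^k)\le\eta_0/2$ for $k\le k_0$, and \eqref{ysum} keeps $C(\tau_k+|y_k|)\le\eta_0/4$. By induction, $D(\xi^k)\le\eta_0/2$ for all $k$. It follows that $y_k\to0$ and $D(\xi^k)\to0$.

If $\{x^k\}$ converged, then $\xi^k$ would converge to some $\bar\xi\in\Phi(M)$, and Theorem~\ref{thm:slide}(iii) would give
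\[
\xi^{k+1}-\xi^k=\tau_k\big(Y(\bar\xi)+o(1)\big).
\]
This is impossible, since $Y(\bar\xi)\ne0$ and $\sum\tau_k=\infty$. \qed

\end{document}
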